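# SPARSE GRAPHS AND THE DEPTH OF NETWORKS WITH GLOBAL FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph neural network whose filters are polynomials in the adjacency matrix can compute a 1-WL coloring with $m$ classes in $\lfloor m/2\rfloor$ layers, and graphs of degree about $m^2$ are known on which no fewer suffice. We determine how this worst case depends on the maximum degree $\Delta$. With arbitrary update functions and widths it is $\lfloor m/2\rfloor-\Theta(m/\Delta^2)$, up to one layer and with absolute constants. At every fixed degree the factor $1/2$ can therefore be improved, but only by an amount of order $1/\Delta^2$. The least degree at which $\lfloor m/2\rfloor$ is attained is $\Theta(\sqrt m)$. Message passing shows no such dependence, since its worst case already occurs on paths.

## 1 INTRODUCTION

The number of layers a message-passing network needs to reach its full expressive power is the number of rounds of color refinement, or 1-WL (Morris et al., 2019; Xu et al., 2019). Sparsity does not lower the worst case. Paths whose stable coloring has $m$ classes take $m-1$ rounds, and infinitely many graphs with degrees two and three take $n-1$ rounds on $n$ vertices (Kiefer & McKay, 2020).

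Anonymous (2027) showed that global filters reduce this worst case to exactly $\lfloor m/2\rfloor$ when each layer may apply arbitrary polynomials in the adjacency matrix. Their upper bound holds because each layer before the last creates at least two classes. Their lower bound is a family called the paired tail, whose maximum degree is $m^2+m$. Under a degree bound $\Delta$, that family certifies only about $\sqrt\Delta/2$ layers.

There is a reason to expect degree to matter. A global filter follows a distinction along walks of every length, so the distinction stops only where walks cancel, and cancellation takes edges.

> *How much degree does it take to hold a global filter to two new classes per layer?*

The answer is the square root of the number of classes. At degree $\Delta$, a graph must concede one additional class for every $\Theta(\Delta^2)$ classes it creates, and it need not concede more.

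### 1.1 Our Results

We use the model of Anonymous (2027): constant input features, arbitrary update functions and widths, and filters that are polynomials in the adjacency matrix.

**Theorem** (Informal version of Theorem 1)**.** *Over graphs of maximum degree at most $\Delta\ge2$ whose 1-WL coloring has $m\ge3$ classes, the worst-case depth in this model is $\lfloor m/2\rfloor-\Theta(m/\Delta^2)$, up to one layer.*

The theorem sharpens both sides of the earlier result. The upper bound drops by a term linear in $m$ at every fixed degree. The exact lower bound $\lfloor m/2\rfloor$ is attained at degree $O(\sqrt m)$ in place of $m^2+m$, and at no smaller order of degree (Corollary 1). Our constants are far apart, so the theorem gives no useful numerical value for small $\Delta$.

The upper bound looks at balls of radius two. Suppose that refinement is creating exactly two classes per layer. Whenever the class of a vertex splits, the ball around that vertex has just come to meet more classes (Proposition 1). After a bounded number of splits, its class is therefore close to many others. Only a few of these can split in step with it, and the rest see its parts in nearly their true proportions. They do so through $O(\Delta^2)$ walks per vertex, which leaves room for only $O(\Delta^2)$ parts (Proposition 2).

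The lower bound shows that the square is real. We build a module of degree $O(K)$ that releases about $K^2$ classes two at a time. Its main component is a shunt, a small set of vertices that cancels the walks passing through a much larger set (Section 3.2).

### 1.2 Related Work

**Global filters.** Anonymous (2027) is the closest work. We take from it the network model, the identification of depth with walk refinement, and the two-classes-per-layer count. Our construction also uses its idea of arranging a matrix in orthogonal invariant planes. That paper gives extremal examples with small entries for $m=6,8,10$, but no bound in terms of degree. We know of no earlier improvement of the factor $1/2$ for general graphs of bounded degree, and of no earlier family of fixed degree approaching it.

**Iteration numbers at low degree.** Kiefer & de Mel (2026) classify the graphs of maximum degree at most four on which color refinement takes $n-1$ rounds, and their list contains infinite families. For global filters, each degree admits only finitely many extremal quotient matrices (Corollary 1). Linear lower bounds for other walk-based refinements are due to Lichter et al. (2019) and Gai et al. (2025). They use parity constructions in the tradition of Cai et al. (1992) and do not determine the leading constant.

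**Tools.** The construction uses the Haar basis. The upper bound uses the block tridiagonal structure familiar from the Lanczos method, together with a stopping-time argument in the spirit of John & Nirenberg (1961). We prove the estimates we need.

## 2 PRELIMINARIES AND THE NETWORK MODEL

**Partitions.** Graphs are finite, simple and undirected, with adjacency matrix $A$. For a partition $\pi$ of the vertices, $\mathbb K^\pi$ is the space of real vectors constant on its classes. The partition is *equitable* if this space is invariant under $A$. The *stable coloring* $W$ is the coarsest equitable partition. We call its $m$ classes *atoms*.

**The network model.** A layer updates each vertex by an arbitrary function of its own features, the multiset of its neighbors' features, and its rows in finitely many matrices $p(A)H$. Here $H$ is the current feature matrix and $p$ is a polynomial. Functions, widths and polynomials may depend on the graph. The input features are constant and nonzero.

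**Walk refinement.** Let $\rho(\pi)$ be the partition in which two vertices share a class when every vector of $\sum_{l\ge0}A^l\mathbb K^\pi$ agrees on them. The map $\rho$ is monotone, and its fixed points are the equitable partitions. Starting from the one-class partition $\pi_0$, put
$$\pi_t=\rho(\pi_{t-1}),\qquad V_t=\mathbb K^{\pi_t},\qquad S_t=\sum_{l\ge0}A^lV_t .$$
Let $\tau=\tau(G)$ be the least $t$ with $\pi_t=W$. For every polynomial $p$,
$$p(A)V_t\subseteq S_t\subseteq V_{t+1}.\tag{1}$$

We use two results of Anonymous (2027).

- The least depth of a network whose features induce $W$ is $\tau(G)$ (their Theorem 1(a)).
- For every $m\ge3$ some connected graph has $m$ atoms, maximum degree $m^2+m$, and $\tau=\lfloor m/2\rfloor$ (their Propositions 5 and C.1, with degrees computed in the proof of Proposition C.2).

**Stages.** *Stage $t$* is the passage from $\pi_{t-1}$ to $\pi_t$. Its *pieces* are the classes it creates, and its *gain* is $g_t=|\pi_t|-|\pi_{t-1}|$. For $1\le t<\tau$, the space $S_{t-1}$ is invariant under $A$, while $V_{t-1}$ and $V_t$ are not. Hence
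$$V_{t-1}\subsetneq S_{t-1}\subsetneq V_t,\tag{2}$$
and $g_t\ge2$. This is the count behind the bound $\lfloor m/2\rfloor$.

**Definition 1.** Stage $t$ is *tight* if $1\le t<\tau$ and $g_t=2$. It is *calm* if stages $t-2,t-1,t,t+1$ are all tight.

A tight stage splits one class into three pieces, or two classes into two pieces each.

## 3 THE DEPTH AT DEGREE Δ

Write $\tau_\Delta(m)$ for the maximum of $\tau(G)$ over graphs with $m$ atoms and maximum degree at most $\Delta$.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $m\ge3$ and $\Delta\ge2$,*
$$c_1\frac m{\Delta^2}-1\;\le\;\Big\lfloor\frac m2\Big\rfloor-\tau_\Delta(m)\;\le\;c_2\frac m{\Delta^2}.$$
*The same holds if the maximum is restricted to connected graphs.*

Section 3.1 proves the first inequality and Section 3.2 the second.

### 3.1 Balls of Radius Two and the Upper Bound

**Lemma 1.** *If stage $t$ is tight, there are nonzero vectors $b_t,a_t$ giving orthogonal decompositions*
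$$S_{t-1}=V_{t-1}\oplus\langle b_t\rangle,\qquad V_t=S_{t-1}\oplus\langle a_t\rangle .$$
*They have the following properties.*

*(i) The vector $b_t$ takes distinct values on the pieces of any class split at stage $t$.*

*(ii) The vector $a_t$ is not identically zero on any such class.*

*(iii) If stage $t+1$ is also tight, there is $\alpha\ne0$ such that $A\mathbf 1_X-\alpha\langle\mathbf 1_X,a_t\rangle b_{t+1}\in V_t$ for every $X\in\pi_t$.*

*Proof.* The decompositions follow from (2), and (i) holds because $S_{t-1}$ induces $\pi_t$. Both vectors sum to zero on each class of $\pi_{t-1}$, so they vanish on the classes that do not split. This gives (ii) when one class splits.

When two classes split, $V_t\cap V_{t-1}^\perp$ has an orthogonal basis with one vector on each. Both coordinates of $b_t$ in this basis are nonzero, so the same is true of $a_t$.

For (iii), write $\mathbf 1_X$ as an element of $S_{t-1}$ plus $\langle\mathbf 1_X,a_t\rangle a_t/\|a_t\|^2$. The matrix $A$ maps the first part into $V_t$. It maps $a_t$ into $V_t\oplus\langle b_{t+1}\rangle$, with a nonzero second component because $V_t$ is not invariant. □

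Let $N_t(z)$ be the number of classes of $\pi_t$ that contain a vertex within distance two of $z$. It is nondecreasing in $t$.

**Proposition 1.** *If the class of $z$ splits at a calm stage $t$, then $N_{t-1}(z)>N_{t-3}(z)$.*

*Proof.* Call a set *far* if it has no vertex within distance two of $z$. If the claim fails, each class split at stage $t-2$ or $t-1$ has at most one piece that is not far. We show that $a=a_{t-1}$ and $b=b_{t-1}$ then cannot be orthogonal.

Let $C\in\pi_{t-1}$ be the class of $z$, and let $E$ be any class split at stage $t-1$. By Lemma 1, some piece $Y$ of $E$ has $a(Y)\ne0$, and $A\mathbf 1_Y$ is then nonconstant on $C$. So an edge joins $C$ to $E$. By (1), $A\mathbf 1_E$ is constant on $C$, so $z$ itself has a neighbor in $E$. Let $E^*$ be the piece containing it. All other pieces of $E$ are far.

The vector $a_{t-2}$ is nonzero on two pieces of some class, hence on a far piece $X$. By Lemma 1(iii), $A\mathbf 1_X-\beta b\in V_{t-2}$ for some $\beta\ne0$. The vector $A\mathbf 1_X$ is nonnegative and vanishes at the neighbors of $z$. With Lemma 1(i), this gives
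$$\beta\,\big(b(Y)-b(E^*)\big)>0$$
for every class $E$ split at stage $t-1$ and each of its pieces $Y\ne E^*$.

Fix $z'\in C$ with $b_t(z')\ne b_t(z)$. Each of these pieces $Y$ is far, so $(A\mathbf 1_Y)(z)=0$. Lemma 1(iii) gives
$$0\le(A\mathbf 1_Y)(z')=\alpha\,|Y|\,a(Y)\,\big(b_t(z')-b_t(z)\big).$$
Thus the numbers $a(Y)$ are all nonnegative or all nonpositive. They are not all zero, because $a\ne0$ sums to zero on each $E$. Therefore
$$\langle a,b\rangle=\sum_E\sum_{Y\ne E^*}|Y|\,a(Y)\,\big(b(Y)-b(E^*)\big)\ne0,$$
a contradiction. □

Call an atom $Z\subseteq C$ *calm below* a class $C$ if every class $C'$ of the chain with $Z\subsetneq C'\subseteq C$ splits at a calm stage.

**Proposition 2.** *Let $C\in\pi_s$ with $s\ge1$. Suppose that $114$ classes belonging to both $\pi_{s-1}$ and $\pi_{s+1}$ each contain a vertex within distance two of $C$. Then at most $1042(\Delta+1)^2$ atoms are calm below $C$.*

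To see the idea, suppose that one of the nearby classes never split again. Each of its vertices would send walks to the atoms of $C$ in proportion to their sizes. It would reach every atom, so there would be at most $(\Delta+1)^2$ of them. A nearby class can distort these proportions only by splitting within one stage of a part of $C$. Appendix A shows that they cannot all do so often enough.

*Proof of the first inequality in Theorem 1.* Put
$$\sigma=m-2\tau=\sum_{t<\tau}(g_t-2)+(g_\tau-1).$$
At most $\sigma+1$ of the stages $1,\dots,\tau$ are not tight, so at most $4\sigma+6$ are not calm. Their gains total at most $9\sigma+12$. A stage creates at most twice as many pieces as its gain, so these stages create at most $24(\sigma+1)$ pieces. Stage 1 is among them, so every atom is calm below one of these pieces.

From such a piece, descend through calm splits for at most $234$ levels. The resulting tree has at most $3^{234}$ terminal nodes. Every atom calm below the piece is either a terminal node or calm below a node at depth $234$.

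Let $C$ be a node at that depth, created at stage $s$, and let $z\in C$. Applying Proposition 1 to every second split on the way down gives $N_{s-1}(z)\ge118$. Stages $s$ and $s+1$ split at most four of the classes counted, so Proposition 2 applies to $C$. Altogether,
$$m\le24(\sigma+1)\cdot3^{234}\cdot1042(\Delta+1)^2 .$$
The claim follows from $\lfloor m/2\rfloor-\tau\ge(\sigma+1)/2-1$. □

### 3.2 The Shunted Tree

A block of about $K$ indices can be refined by tight stages at degree $O(K)$. One couples successive Haar vectors and adds a constant to make the entries nonnegative. To reach $K^2$ classes, we must also separate $K$ such blocks from one another by tight stages. Adding a constant across all the blocks would cost degree $K^2$.

We instead attach each block to a few small *entry* and *exit* cells. Walks from entry to exit through the block would carry a distinction one stage too far. A small *shunt* cell, joined to the entries with weight $2K$ and to the exits with weight $-1$, cancels them. The negative weights in this gadget join only small cells. There are $O(K)$ of those, so padding the weights between them costs degree $O(K)$.

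**Proposition 3.** *Let $K\ge2$ be a power of two, and let $R\ge1$ and $m$ be integers with $13KR\le m\le2K^2R$. There is a connected graph with $m$ atoms, maximum degree at most $11000K$, and $\tau\ge(m-7R)/2$. If $R=1$, then $\tau=\lfloor m/2\rfloor$.*

Appendix B gives the graph explicitly.

*Proof of the second inequality in Theorem 1.* For $\Delta<32\cdot11000$ it holds once $c_2$ is large enough, with a path as witness. Otherwise let $K\ge32$ be the largest power of two with $11000K\le\Delta$.

If $m>2K^2$, take $R=\lceil m/(2K^2)\rceil\le m/K^2$. Proposition 3 applies and gives $\tau\ge m/2-7m/(2K^2)$.

If $512<m\le2K^2$, take $R=1$ and the least power of two $K'$ with $m\le2K'^2$. Then $32\le K'\le K$ and $m>K'^2/2\ge13K'$, so Proposition 3 gives $\tau=\lfloor m/2\rfloor$.

If $m\le512$, the paired tail has degree $m^2+m\le\Delta$. □

### 3.3 Consequences for Architectures

**Extremal graphs.** The theorem locates the degree at which the unrestricted worst case appears.

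**Corollary 1.** *The least maximum degree of a graph with $m$ atoms and $\tau=\lfloor m/2\rfloor$ is $\Theta(\sqrt m)$. For each fixed $\Delta$, the graphs of maximum degree at most $\Delta$ with $\tau=\lfloor m/2\rfloor$ have only finitely many quotient matrices, that is, matrices of neighbor counts between atoms.*

*Proof.* The gap in Theorem 1 is an integer, so it vanishes when $\Delta^2>c_2m$. It is positive when $\Delta^2<c_1m$. An extremal quotient therefore has order at most $\Delta^2/c_1$, and its entries are at most $\Delta$. □

**Normalized filters.** Degree-normalized filters lie in the algebra $\mathcal D$ generated by $I$, $A$ and the degree matrix. The least depth over $\mathcal D$ is the number $\tau_{\mathcal D}\le\tau$ defined by closing under $\mathcal D$ at each stage (Anonymous, 2027, Theorem 1(a)). Here our bounds do not match.

**Corollary 2.** *For $\Delta\ge2$ and $m\ge\Delta^2$, the worst case of $\tau_{\mathcal D}$ over graphs with $m$ atoms and maximum degree at most $\Delta$ lies between $m/2-O(m/\Delta)$ and $m/2-c_1m/\Delta^2+1$.*

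The upper bound follows from Theorem 1, and Appendix B.5 proves the lower bound.

## 4 CONCLUSION

With polynomial filters, sparsity lowers the worst-case depth by $\Theta(m/\Delta^2)$ layers, up to one layer. The exponent comes from balls of radius two: slow refinement forces these balls to meet more and more classes, and the shunted tree fills them to within a constant factor. We have not determined the leading constant at any particular degree $\Delta\ge3$, or the exponent for normalized filters.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Lemma 1 and Proposition 1 are proved in Section 3.1, Proposition 2 in Appendix A, and Proposition 3 in Appendix B. The imported results are stated in Sections 2 and 3.3. No argument depends on a computer search.

## A THE UPPER BOUND IN FULL

This appendix proves Proposition 2. Sizes of sets count vertices.

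### A.1 Walk Densities

Put $M=(I+A)^2$ and $d=(\Delta+1)^2$. The matrix $M$ is symmetric, with nonnegative integer entries and row sums at most $d$. Its positive entries are the pairs at distance at most two. Write $[z]_t$ for the class of $z$ in $\pi_t$, and define
$$Y_t(z,h)=\frac{(M\mathbf 1_{[z]_t})(h)}{|[z]_t|},\qquad\partial_t=Y_t-Y_{t-1}.$$

We use three facts.

**(A1)** The function $Y_t(z,\cdot)$ lies in $V_{t+1}$, by (1).

**(A2)** If $H$ is a union of classes of $\pi_{t-1}$, then $\sum_{h\in H}Y_t(z,h)=(M\mathbf 1_H)(z)$. Indeed, the sum is the average of $M\mathbf 1_H\in V_t$ over $[z]_t$.

**(A3)** For $u\le t$, the average of $Y_t(\cdot,h)$ over $[z]_u$ is $Y_u(z,h)$. In particular, $|[z]_t|\,Y_t(z,h)\le|[z]_u|\,Y_u(z,h)$.

So $\partial_t(z,\cdot)$ is constant on the classes of $\pi_{t+1}$ and sums to zero on those of $\pi_{t-2}$. Consequently
$$\partial_t(z,h)=0\quad\text{if }[z]_t=[z]_{t-1}\text{ or }[h]_{t-2}=[h]_{t+1}.\tag{3}$$

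For $t\ge3$ define the relative change
$$\ell_t(z,h)=\min\Big\{1,\frac{|\partial_t(z,h)|}{Y_{t-3}(z,h)}\Big\}.$$
If the denominator vanishes, so does the numerator by (A3), and we set $\ell_t=0$. The next lemma says that the change is small if either of the two splits involved is unbalanced.

**Lemma A.1.** *Let $X\in\pi_{t-3}$ and $H\in\pi_{t-2}$. Let a largest class $X^*\subseteq X$ of $\pi_t$ have size $(1-\varepsilon)|X|$, and a largest class $H^*\subseteq H$ of $\pi_{t+1}$ have size $(1-\beta)|H|$. Then*
$$\sum_{z\in X}\sum_{h\in H}\ell_t(z,h)\le4\sqrt{\varepsilon\beta}\,|X||H|.$$

*Proof.* By (A1), $Y_{t-3}$ has a single value $y$ on $X\times H$. We may assume $y>0$.

For each $z$, the function $\partial_t(z,\cdot)$ is constant on $H^*$ and sums to zero on $H$. Hence $\sum_{h\in H}|\partial_t|\le2\sum_{h\in H\setminus H^*}|\partial_t|$. For each $h$, (A3) gives $\sum_{z\in X}|\partial_t|\le2y|X|$. The sum in the lemma is thus at most $4\beta|X||H|$.

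For $z\in X^*$, (A3) gives $(1-\varepsilon)Y_t\le Y_{t-1}$ and $(1-\varepsilon)Y_t\le y$. So $\partial_t\le\varepsilon y/(1-\varepsilon)$. Since $\partial_t(z,\cdot)$ sums to zero on $H$, the vertices of $X^*$ contribute at most $2\varepsilon|X||H|$. The other vertices contribute at most $\varepsilon|X||H|$. The sum is therefore at most $4\min\{\varepsilon,\beta\}|X||H|$. □

### A.2 Proof of Proposition 2

Call the $114$ given classes *witnesses*. For $\gamma\ge16$, let $U_\gamma$ be the union of the atoms that are calm below $C$ and have size at most $|C|/(\gamma d)$. We prove
$$|U_\gamma|\le114\cdot36\,\gamma^{-2}|C|.\tag{4}$$

*Normalization.* Let $H_0$ be a witness. Since $H_0\in\pi_{s+1}$, the density $Y_s$ has a single value on $C\times H_0$. This value is positive and at most $d/|C|$. On $C\times H_0$ put $y_t=Y_t/Y_s$.

Since $H_0\in\pi_{s-1}$, (A2) shows that $y_t(z,\cdot)$ has mean $1$ on $H_0$ for all $z\in C$ and $t\ge s$. For $z\in U_\gamma$, integrality of $M$ shows that the eventual value satisfies
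$$y_\infty(z,h)=0\quad\text{or}\quad y_\infty(z,h)\ge\gamma.\tag{5}$$

*Splits of large classes.* Fix $z\in U_\gamma$. Let $t_z$ be the first time with $|[z]_t|<\gamma^{-8}|C|$, or infinity if there is none. Call a witness *busy* at $t$ if a class contained in it splits at stage $t-1$, $t$ or $t+1$. At a calm stage, at most six witnesses are busy.

For $s<t<t_z$, charge $\log(|[z]_{t-1}|/|[z]_t|)$ to each witness busy at $t$. Only calm stages carry a positive charge, so the total is at most $48\log\gamma$. Fewer than $96$ witnesses are charged more than $\frac12\log\gamma$. At most $18$ are busy at a stage among $t_z,t_z+1,t_z+2$ at which the class of $z$ splits. Assign to $z$ a witness $H_0$ of neither kind.

By (3) and (A3), $y_t(z,h)$ changes only when the class of $z$ splits and $H_0$ is busy. It then grows by a factor of at most $|[z]_{t-1}|/|[z]_t|$. Hence
$$y_t(z,h)\le\sqrt\gamma\le\gamma/4\qquad(h\in H_0,\ s\le t\le t_z+2).\tag{6}$$
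In particular $t_z$ is finite, since otherwise (5) and (6) would contradict the mean being $1$.

*The remaining change.* By (6) and the mean, at least a $2/\gamma$ fraction of the vertices $h\in H_0$ have $y_{t_z+2}(z,h)\ge1/2$. By (5), at most a $1/\gamma$ fraction have $y_\infty(z,h)>0$. So for at least a $1/\gamma$ fraction, the value falls from at least $1/2$ to zero.

Fix such an $h$. If none of the terms $\ell_t(z,h)$ with $t\ge t_z+3$ equals $1$, then
$$\sum_{t\ge t_z+3}\ell_t(z,h)\;\ge\;\frac{\max_{t\ge t_z+2}y_t(z,h)}{\max_{t\ge t_z}y_t(z,h)}\;\ge\;\frac2\gamma,$$
where the last step uses (6). If some term equals $1$, the sum is again at least $2/\gamma$. Therefore
$$\sum_{h\in H_0}\ \sum_{t\ge t_z+3}\ell_t(z,h)\ge2\gamma^{-2}|H_0|.\tag{7}$$

*Splits of small classes.* Now fix a witness $H_0$, and sum the left side of (7) over the vertices assigned to it. Each nonzero term has $t$ calm and $|[z]_{t-3}|<\gamma^{-8}|C|$. By Lemma A.1, the total is at most
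$$4\sum_{t\text{ calm}}\Big(\sum_X|X|\sqrt{\varepsilon_t(X)}\Big)\Big(\sum_H|H|\sqrt{\beta_t(H)}\Big).\tag{8}$$
Here $X$ ranges over the classes of $\pi_{t-3}$ inside $C$ of size below $\gamma^{-8}|C|$, and $H$ ranges over the classes of $\pi_{t-2}$ inside $H_0$. Since $t$ is calm, each inner sum has at most six nonzero terms.

At least $\varepsilon_t(X)|X|^2$ ordered pairs in $X$ are separated by $\pi_t$. A given pair is counted for at most three values of $t$. At most $\gamma^{-8}|C|^2$ ordered pairs of $C$ ever share a class of size below $\gamma^{-8}|C|$. Counting pairs in $H_0$ in the same way, we obtain
$$\sum_t\sum_X\varepsilon_t(X)|X|^2\le3\gamma^{-8}|C|^2,\qquad\sum_t\sum_H\beta_t(H)|H|^2\le3|H_0|^2 .$$
By Cauchy–Schwarz, (8) is at most $4\cdot6\cdot3\,\gamma^{-4}|C||H_0|$. Comparison with (7) shows that at most $36\gamma^{-2}|C|$ vertices are assigned to $H_0$. This proves (4).

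*Counting atoms.* Fewer than $16d$ atoms in $C$ have size above $|C|/(16d)$. For $\gamma=16,32,64,\dots$, inequality (4) allows at most $8208\,d/\gamma$ calm atoms with size in $\big(|C|/(2\gamma d),\,|C|/(\gamma d)\big]$. The total is at most $16d+1026d=1042d$. □

## B THE SHUNTED TREE IN FULL

This appendix proves Proposition 3 and completes Corollary 2.

### B.1 Realization and Haar Vectors

It suffices to construct a symmetric nonnegative integer matrix $B$ with connected support, and to run refinement with $B$ in place of $A$. To obtain a graph, replace each index by a fiber of $n_0$ vertices, where $n_0$ is even and exceeds all entries. Put a $B_{xy}$-regular bipartite graph between distinct fibers $x,y$, and a $B_{xx}$-regular graph inside fiber $x$.

Any connected component of this graph meets every fiber. Its matrix $\Phi$ of fiber indicators satisfies $A\Phi=\Phi B$. Its refinement chain is therefore the lift of the chain of $B$, and its degrees are the row sums of $B$. This is essentially the realization used by Anonymous (2027).

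Let $I_1=\{1,\dots,K\}$, and for $1\le j<K$ divide $I_j$ into equal halves $I_{2j}$ and $I_{2j+1}$. The Haar vectors are $u_j=\mathbf 1_{I_{2j}}-\mathbf 1_{I_{2j+1}}$.

**Lemma B.1.** *For $J\le K-2$, every entry of $\sum_{j=1}^J(-1)^{\lfloor\log_2j\rfloor}u_ju_{j+1}^{\mathsf T}$ has absolute value at most $3$.*

*Proof.* Fix a position $(x,y)$. Let $j\le j'$ be the least and greatest indices in $[2,J]$ that contribute to it, if any do. Both $I_j$ and $I_{j'}$ contain $x$, so $2^ej\le j'<2^e(j+1)$ for some $e\ge0$.

Since $j\ge2$, the sets $I_j$ and $I_{j+1}$ are disjoint. Thus $y\notin I_j$, which forces $j'+1=2^e(j+1)$. The contributing indices in $[2,J]$ are then exactly $2^i(j+1)-1$ for $0\le i\le e$. For $i<e$, the two Haar factors are $-1$ and $+1$, so these terms alternate in sign. They contribute at most $1$ in absolute value, as does each of the indices $j'$ and $1$. □

### B.2 The Base Matrix

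There are $R$ *modules*, each with $K$ *sheets*. Each sheet has seven *cells*, of types $0,\dots,6$. The cell of type $0$ is the *block* and has $4K$ indices. The other cells are *small* and have two indices each. Types $5,6$ are the entries, types $2,3$ are the exits, and type $1$ is the shunt. Type $4$ serves to start the chain.

Put $\kappa=2K$ and, with rows and columns indexed by types,
$$T=\begin{pmatrix}1&0&1&1&0&1&1\\0&\kappa&-1&-1&0&\kappa&\kappa\\1&-1&0&-1&0&0&0\\1&-1&-1&0&0&0&0\\0&0&0&0&1&0&0\\1&\kappa&0&0&0&1&0\\1&\kappa&0&0&0&0&1\end{pmatrix}.$$

On the six small types, take the orthogonal basis
$$\begin{aligned}v_1&=(2,2,2,1,1,1),&v_2&=(1,1,1,-2,-2,-2),\\v_3&=(-2,1,1,-2,1,1),&v_4&=(-2,1,1,2,-1,-1),\\v_5&=(0,1,-1,0,1,-1),&v_6&=(0,1,-1,0,-1,1),\end{aligned}$$
and set
$$L=300\,v_1v_1^{\mathsf T}+2\,v_2v_2^{\mathsf T}+10\,(v_2v_3^{\mathsf T}+v_3v_2^{\mathsf T})+v_4v_5^{\mathsf T}+v_5v_4^{\mathsf T}.$$
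Obtain $Q$ from $L$ by subtracting $90$ at the five positions where $T$ has the entry $\kappa$. All entries of $Q$ exceed $100$. Extend $Q$ by zeros to type $0$.

The symmetric matrix $B_0$ has the following entries.

- Between indices of types $c,c'$ in one module, the entry is $Q_{cc'}$, plus $45T_{cc'}$ if they lie in the same sheet.
- Between an index of type $2$ or $3$ in module $r$ and one of type $5$ or $6$ in module $r+1$, the entry is $2$.
- All other entries are zero.

Let $P_0$ be the partition by module and type. It has $7R$ classes, and $\mathbb K^{P_0}$ is invariant under $B_0$.

### B.3 The Chain

We list splits that turn $P_0$ into $P_1,\dots,P_q$. Each step adds two classes and comes with vectors $b_t,a_t$. The modules are processed in order, each in two phases.

*First phase.* For $j=1,\dots,K-1$, perform the three steps below. Each divides the sheets $I_j$ into halves for two types. The vector $u^c$ equals $u_j(i)$ on the cell of type $c$ in sheet $i$ of the current module, and is zero elsewhere.

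| Types split | $b_t$ | $a_t$ |
|---|---|---|
| $5,6$ | $u^5-u^6$ | $u^5+u^6$ |
| $0,1$ | $u^0+\kappa u^1$ | $u^0-u^1$ |
| $2,3$ | $u^2+u^3$ | $u^2-u^3$ |

*Second phase.* Process the sheets in order. In the current sheet, let $w^c$ be $(1,-1)$ on the small cell of type $c$. Write the block as $X\sqcup X'\sqcup X''$, with sizes $K,K,2K$. Choose any $k\in\{0,\dots,K-1\}$, separately for each sheet, and perform these $k+3$ steps, where $u_j^X$ and $u_j^{X'}$ are Haar vectors on $X$ and $X'$.

| Split | $b_t$ | $a_t$ |
|---|---|---|
| cells $5,6$ | $w^5+w^6$ | $w^5-w^6$ |
| the block into $X,X',X''$ | $\mathbf 1_X-\mathbf 1_{X'}$ | $\mathbf 1_X+\mathbf 1_{X'}-\mathbf 1_{X''}$ |
| $I_j$ in $X$ and in $X'$, for $j=1,\dots,k$ | $u_j^X+u_j^{X'}$ | $u_j^X-u_j^{X'}$ |
| cells $2,3$ | $w^2+w^3$ | $w^2-w^3$ |

To adjust parity, the very last step may instead split only cell $2$, with $b_q=w^2$ and $a_q=0$.

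At each step, $\mathbb K^{P_t}=\mathbb K^{P_{t-1}}\oplus\langle b_t\rangle\oplus\langle a_t\rangle$ orthogonally. For types $0,1$ this uses $\|u^0\|^2=\kappa\|u^1\|^2$. Moreover, $b_t$ takes distinct values on the pieces of each class that is split.

The length $q$ can be any integer from $R(6K-3)$ to $R(K^2+5K-3)$, and $|P_q|$ is $7R+2q$ or $7R+2q-1$. We can therefore arrange $|P_q|=m$ for every $m$ in Proposition 3.

*The action of $B_0$.* The vectors of the second phase sum to zero on each cell, so $B_0$ annihilates them. In the first phase, $B_0u^0=90\kappa\sum_cT_{c0}u^c$ and $B_0u^{c'}=90\sum_cT_{cc'}u^c$ for $c'\ne0$. Thus $B_0/90$ acts as follows:
$$\begin{aligned}u^5-u^6&\mapsto u^5-u^6,\\u^5+u^6&\mapsto(u^5+u^6)+2(u^0+\kappa u^1),\\u^0+\kappa u^1&\mapsto\kappa(\kappa+1)(u^5+u^6)+\kappa(u^0+\kappa u^1),\\u^0-u^1&\mapsto\kappa(u^0-u^1)+(\kappa+1)(u^2+u^3),\\u^2+u^3&\mapsto2(u^0-u^1)-(u^2+u^3),\\u^2-u^3&\mapsto u^2-u^3.\end{aligned}$$
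The absence of $u^2+u^3$ from the third line is the cancellation made by the shunt.

Call $t$ *coupled* if it is the first or second step of a first-phase triple. For coupled $t$, the plane $\langle a_t,b_{t+1}\rangle$ is invariant under $B_0$, and $\langle B_0a_t,b_{t+1}\rangle\ne0$. Every nonzero listed vector outside these planes is an eigenvector of $B_0$.

*The remaining couplings.* Let $a_0$ equal $v_6$ on the small types of the first module and zero elsewhere. Define
$$B=B_0+\sum_{\substack{0\le t<q\\t\text{ not coupled}}}\epsilon_t\,\big(a_tb_{t+1}^{\mathsf T}+b_{t+1}a_t^{\mathsf T}\big).$$
The sign $\epsilon_t$ is $(-1)^{\lfloor\log_2j\rfloor}$ when the term leads from Haar index $j$ to Haar index $j+1$, and is $1$ otherwise.

The added sum has zero row sums. By Lemma B.1, its entries obey the following bounds, and it vanishes at all other positions.

| Position | Absolute value at most | Entry of $B_0$ |
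|---|---|---|
| within a block | $8$ | $45$ |
| a block and cells $2,3,5,6$ of its sheet | $1$ | $45$ |
| small cells of one module | $7$ | at least $55$ |
| types $2,3$ and types $5,6$ of the next module | $1$ | $2$ |

In the first row, the Haar terms and their transposes give $6$, and the coupling after the three-way split gives $2$. In the third row, the Haar terms give $3$, the change of phase gives $1$, the couplings between sheets give $1$, and the term with $a_0$ gives $2$. Hence $B$ is nonnegative and has the same connected support as $B_0$.

By orthogonality, each added term acts only within its own plane $\langle a_t,b_{t+1}\rangle$. So for $0\le t<q$, the space $\mathbb K^{P_t}\oplus\langle b_{t+1}\rangle$ is invariant under $B$. The space $\mathbb K^{P_t}$ is not, because $\langle Ba_t,b_{t+1}\rangle\ne0$. Finally, $Ba_q=0$. We conclude that
$$\rho(P_t)=P_{t+1}\quad(0\le t<q),\qquad P_q\text{ is equitable}.\tag{9}$$

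### B.4 The First Stages

It remains to start from the one-class partition.

*One module.* Write $(x_0;x)$ for the vector with value $x_0$ on type $0$ and values $x\in\mathbb R^6$ on the small types. Put $\eta=(0,1,1,0,1,1)$, and let $L_0$ be the $6\times6$ identity minus the all-ones matrix on types $1,2,3$. For $x\perp v_6$, the definitions give
$$B(x_0;x)=\big(90\kappa x_0+90\langle\eta,x\rangle;\ \ 90\kappa x_0\eta+90L_0x+\kappa Lx\big).$$
We have $3\eta=2\cdot\mathbf 1+v_3$ and $v_2=3v_1-5\cdot\mathbf 1$. Also $L_0\mathbf 1=4\cdot\mathbf 1-3v_1$ and $L_0v_1=6\cdot\mathbf 1-5v_1$, while $L_0$ fixes $v_3,\dots,v_6$. Substitution yields
$$\begin{aligned}B(1;\mathbf 1)&=(90\kappa+360)(1;\mathbf 1)+(2682\kappa-270)(0;v_1),\\B(0;v_1)&=540(1;\mathbf 1)+(4500\kappa-450)(0;v_1),\\B(0;v_4)&=(0;\,90v_4+12\kappa v_5),\\B(0;v_5)&=(0;\,4\kappa v_4+90v_5).\end{aligned}\tag{10}$$

By the first two lines, $\pi_1$ groups the types as $0\,|\,123\,|\,456$. Its space is spanned by $(1;0)$, $(0;v_1)$ and $(0;v_2)$. Adding $(0;v_3)$ makes it invariant, and $B(1;0)$ has a nonzero component in that direction. So $\pi_2$ is $0\,|\,1\,|\,23\,|\,4\,|\,56$.

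By the last two lines of (10), the next closure adds exactly $(0;v_5)$, so $\pi_3=P_0$. With (9), this gives $W=P_q$ and $\tau=q+3=\lfloor m/2\rfloor$.

*Several modules.* The row sums are those in the first line of (10), plus $4\kappa$ at indices joined to another module. They are at most $11000K$.

We check that $W$ refines $P_0$. Row sums separate the type groups $0$, $123$ and $456$. Adjacency to type $0$ then separates $1$ from $23$, and $4$ from $56$. Among the indices of types $5,6$, the row sum identifies the first module.

Suppose that types $5,6$ of module $r$ form a union of classes of $W$. Taking neighbors of specified types identifies, in turn:

1. type $4$ of module $r$;
2. all small cells of module $r$;
3. the blocks of module $r$;
4. types $5,6$ of module $r+1$.

So $W$ separates the modules. Within each module the third line of (10) still holds, and it separates $2$ from $3$ and $5$ from $6$. Thus $W$ refines $P_0$.

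By (9) and monotonicity, $W=P_q$. Since $P_t$ refines $\pi_t$ for every $t\le q$, we get $\tau\ge q\ge(m-7R)/2$. This proves Proposition 3. □

### B.5 Normalized Filters

The degree matrix acts as $\operatorname{diag}(B\mathbf 1)$, which is constant on the classes of $P_0$. Call the $R(K-1)$ steps that split types $0,1$ *exceptional*. No two are consecutive, and the last step is not exceptional.

At every other step $t$, the row sums are constant on the support of $b_t$. So $\mathbb K^{P_{t-1}}\oplus\langle b_t\rangle$ is invariant under the degree matrix as well as under $B$. A stage over $\mathcal D$ therefore passes at most one unexceptional step, and monotonicity gives $\tau_{\mathcal D}\ge q-R(K-1)$.

For $m\ge\Delta^2$ and $\Delta\ge32\cdot11000$, choose $K$ and $R\le m/K^2$ as in Section 3.2. Then $\tau_{\mathcal D}\ge m/2-2m/K$. Smaller degrees are absorbed by the implied constant, which proves Corollary 2. □
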